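# SIS, SIR and fully adapted estimators vs. the best unbiased estimator: a one-step, non asymptotic analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Petetin and Desbouvries computed the conditional variances of three estimators produced by one step of a particle filter: Sequential Importance Sampling (SIS) and Sampling Importance Resampling (SIR) with the optimal importance distribution, and the fully adapted auxiliary particle filter (FA). We compare them with all unbiased estimators. We consider a class of variance bounds which contains these three and their minimum. For every finite mixture of known pdfs, we give explicit numbers $K$ and $\tau$ such that the mean number of points needed to meet the bound, for all test functions, has its infimum in $[K,K+\tau]$. For the three variances and their minimum, $\tau\le\min(K,\kappa)$, where $\kappa$ is the integral of the upper envelope of the mixture components. We also show that fewer than $N'+\kappa+4$ weighted particles can do at least as well, for every test function, as an $N'$-particle FA step with any unbiased resampling scheme. The results concern one time step. They count retained particles, or evaluations of the test function, and not arithmetic operations.

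**Keywords** Non Asymptotic Analysis, Sequential Monte Carlo, Auxiliary Particle Filtering, Resampling, Effective Sample Size, Lower Bounds.

## 1 Introduction

Consider a hidden Markov chain with states $X_n\in\mathbb R^d$ and observations $Y_n$. A particle filter replaces the law of $X_{n-1}$ given $\mathbf y_{0:n-1}$ by a discrete measure $\sum_{i=1}^N w_{n-1}^i\delta_{x_{n-1}^i}$. When $y_n$ is received, the filtering recursion turns this measure into the mixture pdf

$$\pi=\sum_{i=1}^N w_ip_i,\qquad p_i(x)=p(x|x_{n-1}^i,y_n),\qquad w_i\propto w_{n-1}^i\,p(y_n|x_{n-1}^i). \tag{1}$$

The filter must then discretize $\pi$. The optimal SIS and SIR algorithms [2] and the FA algorithm [3] are three ways of doing so. Petetin and Desbouvries [1] computed their variances for finite $N$. They found that SIR is never better than the other two, and that neither SIS nor FA is always preferable.

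Their identity between the three variances has since been extended to general importance distributions [4], and intermediate schemes have been ordered [5]. Comparisons over several time steps are available for asymptotic variances [6] [7]. Resampling noise can be reduced by stratification [8] and by sorting [9], and sorted stratification is optimal among resampling matrices for a given test function [10] [11]. Optimal unbiased reduction of a discrete measure is studied in [12] [13] [14] and, in the language of survey sampling, in [15]. Finally, multiple importance sampling uses the overlap of the $p_i$ to build weights or control variates [16] [17].

In this paper we ask how many points *any* unbiased estimator needs in order to match these variances for all test functions. As in [1], the analysis is local and $N$ is arbitrary. We suppose that the $p_i$ are known and can be sampled. We prove an explicit lower bound $K$, valid for adaptive and nonlinear estimators, and we attain it up to an additive term $\tau$ with weighted particles. For the variances of [1], $\tau$ is at most $K$ and at most

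$$\kappa=\int\max_{1\le i\le N}p_i(x)\,\mathrm dx. \tag{2}$$

Three consequences follow.

- The resampling term of the FA variance can be removed for all test functions at once, at the price of fewer than $\kappa+4$ extra particles.
- The SIS estimator is worth $\int\pi^2/\sum_iw_i^2p_i$ points, up to $\tau$. This refines the usual effective sample size [18].
- One set of particles can match the better of SIS and FA for every test function, with a size which is optimal up to $\tau+4$.

Several of our tools are borrowed. We write a contraction as the mean of a random projection, as is done for determinantal processes [19]. Our thinning moves are of the type used in the cube method [20] and in sub-isotropic rounding [21]. Reducing a large sample while preserving the integrals of eigenfunctions appears in kernel quadrature [22]. The bound for biased estimators uses Bakhvalov's averaging method (see [23]) and has the form of Mathé's optimal Monte Carlo error [24]. To our knowledge, the two-sided bound of Theorem 2 and its consequences are new.

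In §2 we recall the result of [1] and define the variance bounds of interest. The main theorem is stated and proved in §3. In §4 we apply it to the FA, SIS and SIR estimators, and in §5 we bound $\kappa$ in two models. A conclusion follows.

## 2 The SIS, SIR and FA estimators

All moments are conditional on $\{x_{n-1}^i,w_{n-1}^i\}_{i=1}^N$ and $y_n$. We discard null weights and work on the set $\{\pi>0\}$. We write $q(f)$ for the integral of $f$ with respect to a density or a measure $q$.

The SIS estimator of $\pi(f)$ is $\sum_iw_if(X^i)$, with independent $X^i\sim p_i$. The SIR estimator averages $f$ over $N'$ independent draws from $\sum_iw_i\delta_{X^i}$. The FA estimator averages $f$ over $N'$ independent draws from $\pi$, obtained by resampling the indices first.

**Theorem 1** (Petetin and Desbouvries [1]) *For $f\in L^2(\pi)$, the three estimators have mean $\pi(f)$, and their variances are*

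$$V^{\rm FA}(f)=\frac{\mathrm{var}_\pi(f)}{N'},\qquad V^{\rm SIS}(f)=\sum_{i=1}^Nw_i^2\,\mathrm{var}_{p_i}(f),\qquad V^{\rm SIR}=V^{\rm FA}+\frac{N'-1}{N'}V^{\rm SIS}.$$

The FA variance is the sum of a sampling term and a resampling term:

$$V^{\rm FA}(f)=V^0(f)+\frac1{N'}\sum_iw_i\big(p_i(f)-\pi(f)\big)^2,\qquad V^0(f)=\frac1{N'}\sum_iw_i\,\mathrm{var}_{p_i}(f). \tag{3}$$

Suppose that multinomial resampling is replaced by any unbiased scheme, so that index $i$ is selected $N_i$ times with $\mathrm E(N_i)=N'w_i$. The new particles are still drawn independently given the indices. The variance given the indices is $\sum_iN_i\mathrm{var}_{p_i}(f)/N'^2$, which has mean $V^0(f)$. So no such scheme goes below $V^0(f)$, even if it is tuned to $f$.

These four variances have a common form. We call *reference variance* a finite sum

$$V(f)=\sum_ja_j\,\mathrm{var}_{q_j}(f), \tag{4}$$

in which $a_j>0$, each $q_j$ is a convex combination of $p_1,\dots,p_N$, and each $p_i$ has a positive coefficient in at least one $q_j$. With (4) we associate

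$$A=\sum_ja_jq_j,\qquad \tau(V)=\sum_ja_j\int\frac{q_j^2}{A}. \tag{5}$$

We can write $A=\sum_ib_ip_i$ with all $b_i>0$. Hence $\pi/A$ is bounded above and away from zero. Since the variance is a concave function of the distribution,

$$\gamma\,V^{\rm SIS}(f)\le V(f)\le A(f^2),\qquad \gamma=\min_i b_i/w_i^2>0. \tag{6}$$

## 3 A comparative analysis with all unbiased estimators

A *procedure* is a measurable randomized algorithm which may use the $w_i$ and the $p_i$ in any way, but has access to $f$ only through its values. It chooses evaluation points one at a time, possibly from the values already seen. It stops almost surely and returns a number $\widehat\Theta(f)$. Its *cost* is the supremum, over bounded $f$, of the mean number of evaluations. It is *unbiased* if $\mathrm E\,\widehat\Theta(f)=\pi(f)$ for all bounded $f$.

A *particle rule* is a random probability measure $\widehat\mu$ with finite support and mean $\pi$, built without using $f$. Its *size* is its number of atoms. It defines the unbiased procedure $\widehat\Theta(f)=\widehat\mu(f)$. SIS, SIR and FA are particle rules.

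**Theorem 2** *Let $V_1,\dots,V_m$ be reference variances, with associated functions $A_1,\dots,A_m$. Set*

$$V=\min_\ell V_\ell,\qquad u=\max_\ell\frac{\pi}{A_\ell},\qquad K=\pi(u),\qquad \tau=1+\sum_{\ell=1}^m\big(\tau(V_\ell)-1\big).$$

*(i) Every unbiased procedure such that $\mathrm{var}\,\widehat\Theta(f)\le V(f)$ for all bounded $f$ has cost at least $K$.*

*(ii) For every $\varepsilon>0$, the algorithm of §3.4 gives a particle rule of mean size at most $K+\tau+\varepsilon$ such that $\mathrm{var}\,\widehat\mu(f)\le V(f)$ for all $f\in L^2(\pi)$.*

*(iii) There is a particle rule with the same variance bound whose size is always less than $K+\tau+4$.*

*(iv) If $m=1$ and $K>1$, every procedure, biased or not, such that $\mathrm E(\widehat\Theta(f)-\pi(f))^2\le V(f)$ for all bounded $f$ has cost at least $(\sqrt K-1)^2$.*

The proof occupies the rest of this section. We write $\bar u=\sup u<\infty$, and $\gamma$ for the smallest of the $m$ constants in (6).

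### 3.1 The lower bounds

*Proof of (i)* Run the procedure on $f=0$. Since $V(0)=0$, it returns $0$ almost surely. For a Borel set $S$ with $\pi(S)>0$, let $E_S$ be the event that this run evaluates a point of $S$. Outside $E_S$, the run on $\mathbf 1_S$ with the same random numbers is identical, and so returns $0$. The Cauchy–Schwarz inequality gives $\pi(S)^2\le \Pr(E_S)\,\mathrm E\,\widehat\Theta(\mathbf 1_S)^2$, whence

$$\Pr(E_S)\ge\frac{\pi(S)^2}{\pi(S)^2+V(\mathbf 1_S)}. \tag{7}$$

Fix $\varepsilon>0$. The measure $\pi$ has no atom, and $u$ is bounded above and away from zero. So, up to a null set, we can partition the space into finitely many cells $S$ such that:

- $0<\pi(S)\le\varepsilon$;
- $u_S\le u\le(1+\varepsilon)u_S$ on $S$, for some constant $u_S>0$;
- $u=\pi/A_\ell$ on $S$, for some index $\ell$ which depends only on $S$.

For this index, (6) gives

$$V(\mathbf 1_S)\le A_\ell(\mathbf 1_S)\le\pi(S)/u_S. \tag{8}$$

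Therefore $\Pr(E_S)\ge u_S\pi(S)/(1+\varepsilon\bar u)$. The cells are disjoint, so the mean number of evaluations is at least $K_\varepsilon/(1+\varepsilon\bar u)$, where

$$K_\varepsilon=\sum_Su_S\pi(S)\in\Big[\frac K{1+\varepsilon},\,K\Big].$$

It remains to let $\varepsilon\to0$. □

*Proof of (iv)* Let $C<\infty$ be the cost, and keep the same partition. Consider the random function $F=\sum_Su_S(\zeta+\xi_S)\mathbf 1_S$, where $\zeta\sim\mathcal N(0,s^2)$ and the $\xi_S\sim\mathcal N(0,1)$ are independent. Since $m=1$, (6) and (8) give $\mathrm E\,V(F)\le K(1+s^2)$. Moreover

$$\mathrm E\big(\pi(F)-K_\varepsilon\zeta\big)^2=\sum_Su_S^2\pi(S)^2\le\varepsilon\bar uK.$$

Condition on the random numbers of the procedure and on the values it has seen, and let $\nu$ be the number of cells visited. The choice of points and the stopping rule are functions of past data, so they do not affect the likelihood of $\zeta$. The posterior law of $\zeta$ is thus Gaussian with variance $1/(s^{-2}+\nu)$. Since $\mathrm E(\nu)\le C$, Jensen's inequality and the triangle inequality give

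$$\frac{K_\varepsilon}{\sqrt{s^{-2}+C}}\le\Big(\mathrm E\big(\widehat\Theta(F)-K_\varepsilon\zeta\big)^2\Big)^{1/2}\le\sqrt{K(1+s^2)}+\sqrt{\varepsilon\bar uK}.$$

Letting $\varepsilon\to0$, we get $C\ge K/(1+s^2)-s^{-2}$. Finally take $s^{-2}=\sqrt K-1$. □

### 3.2 A random set of constraints

The upper bounds are obtained by thinning a large sample while preserving a few integrals. The next lemma selects them.

**Lemma 1** *There is a random linear space $Z$ of bounded functions, which takes finitely many values and contains the constants, such that $\dim Z\le\lceil\tau\rceil$, $\mathrm E(\dim Z)\le\tau$, and*

$$\mathrm E\Big[\min_{g\in Z}\pi\big((f-g)^2/u\big)\Big]\le V(f)\qquad\text{for all }f\in L^2(\pi). \tag{9}$$

*Proof* Consider one reference variance $V_\ell$, written as in (4). On $L^2(A_\ell)$, which has the same elements as $L^2(\pi)$, define the finite rank operator

$$P_\ell f=\sum_ja_j\,q_j(f)\,\frac{q_j}{A_\ell}.$$

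We have $\langle f,P_\ell g\rangle=\sum_ja_jq_j(f)q_j(g)$ and $\|f\|^2-\langle f,P_\ell f\rangle=V_\ell(f)\ge0$. So $P_\ell$ is self-adjoint, with eigenvalues in $[0,1]$. Also $P_\ell1=1$ and $\mathrm{tr}\,P_\ell=\tau(V_\ell)$.

Let $e_{\ell,0},e_{\ell,1},\dots$ be orthonormal eigenfunctions for the positive eigenvalues $\lambda_{\ell,k}$, with $e_{\ell,0}$ constant. They are linear combinations of the bounded functions $q_j/A_\ell$.

Lay half-open intervals of lengths $\lambda_{\ell,k}$, for all $\ell$ and all $k\ge1$, end to end. Their total length is $\tau-1$. Draw $U$ uniformly on $[0,1)$, and select $e_{\ell,k}$ if its interval meets $U+\mathbb Z$. This happens with probability $\lambda_{\ell,k}$, and at most $\lceil\tau-1\rceil$ functions are selected. Let $Z$ be spanned by the constants and the selected functions. The two bounds on $\dim Z$ follow.

Fix $\ell$. Let $g\in Z$ be the projection of $f$, in $L^2(A_\ell)$, on the span of $e_{\ell,0}$ and of the selected $e_{\ell,k}$. Since $\pi/u\le A_\ell$,

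$$\mathrm E\,\pi\big((f-g)^2/u\big)\le\mathrm E\|f-g\|^2=\|f\|^2-\sum_{k\ge0}\lambda_{\ell,k}\langle f,e_{\ell,k}\rangle^2=V_\ell(f).$$

This holds for every $\ell$, whence (9). □

### 3.3 Thinning a discrete measure

In this subsection we work on a set of $\nu_0$ points. Functions and measures are vectors of $\mathbb R^{\nu_0}$, and $v(f)=\sum_kv_kf_k$. We are given a positive function $u$ and a space $Z$ which contains the constants and has dimension at most $r$.

**Elementary move with step $\eta>0$.** Let $v$ be a probability vector. Restrict all vectors to the support of $v$, and let $\nu$ be the size of this support.

1. Set $D=\mathrm{diag}(v_k/u_k)$. Let $H$ be the orthogonal projection of $\mathbb R^\nu$ on $(D^{1/2}Z)^\perp$.
2. Draw an index $k$ uniformly, and let $h$ be the $k$th column of $D^{1/2}H$. If $h=0$, leave $v$ unchanged and stop.
3. Set $s^-=\max\{s:v-sh\ge0\}$ and $s^+=\min\big(\nu\eta/s^-,\ \max\{s:v+sh\ge0\}\big)$.
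4. Move to $v-s^-h$ with probability $s^+/(s^-+s^+)$, and to $v+s^+h$ otherwise.

We have $h(g)=0$ for all $g\in Z$, so the move preserves $v(g)$. In particular the entries of $h$ sum to zero. Hence $s^-$ and $s^+$ are positive and finite, and the new vector is a probability vector.

We call *$t$-thinning* of $v$ a random probability vector $v'$ with mean $v$ such that

$$\mathrm{var}\,v'(f)\le t\,v\big((f-g)^2/u\big)\qquad\text{for all }f\text{ and all }g\in Z. \tag{10}$$

**Lemma 2** *Let $v$ be a probability vector with $\nu_0$ positive entries.*

*(a) For $t>0$ and any integer $L\ge1$, $L$ successive moves with step $t/L$ produce a $t$-thinning of $v$ of mean size at most $r+v(u)/t+\nu_0^2/L$.*

*(b) If $M\ge r+2$ is an integer and $t>v(u)/(M-r-\frac32)$, there is a $t$-thinning of $v$ of size at most $M$.*

*Proof* We first study one move, from a state $v$ with $\nu$ atoms. Given $k$, the increment is $h$ times a centred variable of variance $s^-s^+\le\nu\eta$. So the move preserves the mean. Averaging over $k$, we see that for every $g\in Z$ the variance of the increment of $v(f)$ is at most

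$$\eta\,\|HD^{1/2}f\|^2=\eta\,\|HD^{1/2}(f-g)\|^2\le\eta\,v\big((f-g)^2/u\big). \tag{11}$$

Next we bound the probability that an atom disappears. If $h\ne0$, then $H_{kk}>0$ and $h_k=\sqrt{v_k/u_k}\,H_{kk}$, so $(s^-)^2\le u_kv_k/H_{kk}^2$. The outcome $v-s^-h$ always removes an atom. If $s^+<\nu\eta/s^-$, the other outcome removes one too. In both cases, given $k$, an atom disappears with probability at least

$$\frac{\nu\eta}{\nu\eta+(s^-)^2}\ge\frac{\nu\eta\,H_{kk}^2}{\nu\eta+u_kv_k},$$

where we used $H_{kk}\le1$. The right-hand side is also a valid bound when $h=0$, since it then vanishes. Now $\sum_kH_{kk}=\mathrm{rank}\,H\ge(\nu-r)_+$. Averaging over $k$ and using the Cauchy–Schwarz inequality, we get

$$\Pr(\text{an atom disappears})\ge\frac{\eta\,(\nu-r)_+^2}{v(u)+\nu_0^2\eta}. \tag{12}$$

(a) Let $v^0=v,v^1,\dots,v^L$ be the successive states, and let $\nu_l$ be the size of $v^l$. The states form a martingale, so summing the expectations of (11) gives (10).

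Set $z_l=\mathrm E(\nu_l-r)_+$ and $c=\eta/(v(u)+\nu_0^2\eta)$. We have $\mathrm E\,v^l(u)=v(u)$, and the function $(x,y)\mapsto x^2/y$ is convex for $y>0$. So (12) yields

$$z_{l+1}\le z_l-c\,z_l^2.$$

If $z_L>0$, it follows that $1/z_{l+1}\ge1/z_l+c$ for all $l<L$. In all cases

$$z_L\le\frac1{Lc}=\frac{v(u)}t+\frac{\nu_0^2}L.$$

(b) Choose a rational $\eta>0$ such that $t'=(v(u)+\nu_0^2\eta)/(M-r-\frac32)<t$. For a vector $\psi\ge0$, run the moves with $Z$ replaced by $Z+\mathrm{span}(u,\psi)$, until the first time $T$ at which the size is at most $M$. The quantities $v^l(u)$ and $v^l(\psi)$ are now constant in $l$. Apply (12), with $r+2$ in place of $r$, to the time spent at each size. Using $i^{-2}\le(i-\frac12)^{-1}-(i+\frac12)^{-1}$, we get

$$\eta\,\mathrm E(T)\le\big(v(u)+\nu_0^2\eta\big)\sum_{\nu>M}\frac1{(\nu-r-2)^2}\le t'.$$

Define the nonnegative vector $O_\psi=\eta\,\mathrm E\sum_{l<T}v^l$. Then $O_\psi(1)\le t'$ and

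$$O_\psi(\psi)\le t'\,v(\psi). \tag{13}$$

The martingale is bounded, so $\mathrm E(v^T)=v$. By (11), for $g\in Z$,

$$\mathrm{var}\,v^T(f)\le O_\psi\big((f-g)^2/u\big). \tag{14}$$

Let $\mathcal O$ be the closed convex hull of the $O_\psi$, for $\psi\ge0$ with rational entries. This set is compact. We claim that it contains a vector which is at most $t'v$ in every coordinate.

If not, $\mathcal O$ can be strictly separated from the closed convex set $\{x:x\le t'v\}$. The separating vector $\psi$ is necessarily nonnegative, and $\min_{O\in\mathcal O}O(\psi)>t'v(\psi)$. By compactness this inequality persists for a nearby rational $\psi\ge0$, which contradicts (13).

Since $t>t'$ and $v$ is positive, some finite convex combination $\sum_j\alpha_jO_{\psi_j}$, with rational $\alpha_j$, is at most $tv$ in every coordinate. Draw $\psi_j$ with probability $\alpha_j$ and run the corresponding moves. All these runs have mean $v$, so (14) gives (10). □

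The choices made in (b) range over a countable set. Taking the first suitable one in a fixed enumeration makes the construction measurable in the data.

### 3.4 A balanced thinning algorithm

**Balanced thinning (BT) algorithm.** Fix integers $J>1/\gamma$ and $L\ge1$, and set $t=1-1/(\gamma J)$.

**W.** Compute the weights $w_i$ in (1).

**S.** For $1\le i\le N$, draw $J$ independent points from $p_i$ and give each the weight $w_i/J$. Call the resulting measure $v$.

**C.** Independently of $v$, draw the space $Z$ of Lemma 1.

**T.** Restrict $u$ and $Z$ to the $JN$ points. Apply $L$ elementary moves with step $t/L$ to $v$, and call the result $\widehat\mu$.

*Proof of Theorem 2 (ii)* The measure $v$ has mean $\pi$, and $\mathrm E(\widehat\mu\,|\,v,Z)=v$. So $\widehat\mu$ is a particle rule. By (6),

$$\mathrm{var}\,v(f)=\frac{V^{\rm SIS}(f)}J\le \frac{V(f)}{\gamma J}.$$

Let $g_Z$ attain the minimum in (9), and set $\phi=(f-g_Z)^2/u$. Since $Z$ and $v$ are independent, $\mathrm E\,v(\phi)=\mathrm E\,\pi(\phi)\le V(f)$. By Lemma 2 (a),

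$$\mathrm{var}\,\widehat\mu(f)=\mathrm{var}\,v(f)+\mathrm E\,\mathrm{var}\big(\widehat\mu(f)\,|\,v,Z\big)\le\Big(\frac1{\gamma J}+t\Big)V(f)=V(f).$$

We also have $\mathrm E\,v(u)=K$. The same lemma, with $r=\dim Z$, shows that the mean size is at most

$$\tau+\frac K{1-1/(\gamma J)}+\frac{(JN)^2}L.$$

This is at most $K+\tau+\varepsilon$ when $\gamma J\ge\max(2,4K/\varepsilon)$ and $L\ge2(JN)^2/\varepsilon$. □

*Proof of Theorem 2 (iii)* Set $r=\lceil\tau\rceil$, $M=r+\lfloor K+\frac52\rfloor$ and $K'=M-r-\frac32$. Then $r+2\le M<K+\tau+4$ and $K'>K$. Replace step T by the thinning of Lemma 2 (b), with $t=(v(u)+1/J)/K'$.

The points of $v$ are independent, their weights are at most $1/J$, and $\phi\ge0$. Separating the diagonal terms of the double sum, we get

$$\mathrm E\big(v(u)\,v(\phi)\,|\,Z\big)\le(K+\bar u/J)\,\pi(\phi).$$

Therefore

$$\mathrm{var}\,\widehat\mu(f)\le\Big(\frac1{\gamma J}+\frac{K+(\bar u+1)/J}{K'}\Big)V(f).$$

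The factor in brackets does not depend on $f$, and it is less than $1$ for $J$ large. □

*Remark 1* Step C involves integrals of the $p_i$, but in (ii) they can be avoided. In the proof of Lemma 1, replace each measure $a_jq_j(x)\mathrm dx$ by the discrete measure $(a_jq_j/\pi)\,v$, and drop it if it is null. Given $v$, this produces a space $Z$ such that, for each $\ell$,

$$\mathrm E\Big[\min_{g\in Z}v\big((f-g)^2/u\big)\,\Big|\,v\Big]\le\sum_ja_j\,v\Big(\frac{q_j}{\pi}\big(f-q_j(f)\big)^2\Big).$$

The right-hand side has mean $V_\ell(f)$, so the variance bound is unchanged. The trace $\tau(V_\ell)$ becomes $\sum_jv\big(a_jq_j^2/(\pi A_\ell)\big)/v(q_j/\pi)$. Each term is at most $1$, and converges in probability to the corresponding term of (5) as $J\to\infty$. So (ii) still holds for $J$ and $L$ large enough. This version needs only draws from the $p_i$, values of the $p_i$, and linear algebra.

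## 4 Discussion

We first bound the gap $\tau$, and then restate Theorem 2 for a given number of particles.

**Proposition 1** *Every reference variance satisfies $1\le\tau(V)\le\kappa$. For $V^{\rm FA}$, $V^{\rm SIS}$, $V^{\rm SIR}$ and $\min(V^{\rm SIS},V^{\rm FA})$, we have $\tau\le\min(K,\kappa)$.*

*Proof* The trace $\tau(V)$ includes the eigenvalue $1$. At each point, $\sum_ja_jq_j^2/A$ is a weighted mean of the $q_j$, so it is at most $\max_ip_i$. This proves the first claim.

For the three variances of Theorem 1 we have $\sum_ja_jq_j^2\le\pi^2$, because $\sum_iw_i^2p_i^2\le\pi^2$. Hence $\tau\le K$. Finally $\tau(V^{\rm FA})=1$, so taking the minimum of $V^{\rm SIS}$ with $V^{\rm FA}$ leaves $\tau$ unchanged, and it does not decrease $K$. □

In these four cases the optimal cost is thus known within a factor $2$, and within an additive term $\kappa$, for every mixture.

**Corollary 1** *In the setting of Theorem 2, let $M>\tau+4$. There is a particle rule of size at most $M$ such that*

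$$\mathrm{var}\,\widehat\mu(f)\le\frac K{M-\tau-4}\,V(f)\qquad\text{for all }f\in L^2(\pi).$$

*No unbiased procedure of cost at most $M$ satisfies such an inequality, for all bounded $f$, with a factor less than $K/M$.*

*Proof* Replacing each $V_\ell$ by $\theta V_\ell$ changes $K$ into $K/\theta$ and leaves $\tau$ unchanged. Apply parts (iii) and (i) of Theorem 2. □

### 4.1 BT- vs. FA-based estimators

For $V^0$ we have $A=\pi/N'$. So $K=N'$, exactly as for the larger variance $V^{\rm FA}$, and $\tau\le\kappa$. Theorem 2 (iii) gives the following.

**Corollary 2** *There is a particle rule of size less than $N'+\kappa+4$ such that*

$$\mathrm{var}\,\widehat\mu(f)\le\frac1{N'}\sum_{i=1}^Nw_i\,\mathrm{var}_{p_i}(f)\qquad\text{for all }f\in L^2(\pi).$$

The resampling term of (3) has disappeared, with no regularity assumption on $f$. By §2, this single rule is at least as good as the $N'$-particle FA estimator with any unbiased resampling scheme, including those of [8]–[11]. By Corollary 1, with at most $M>\kappa+4$ particles, the best constant in front of $\sum_iw_i\mathrm{var}_{p_i}(f)$ lies between $1/M$ and $1/(M-\kappa-4)$.

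*Remark 2* Both ends of the interval $[K,K+\tau]$ are needed. The FA estimator attains the lower end for $V^{\rm FA}$.

For the upper end, take $V=V^0$ and components with disjoint supports $S_i$. Then $K=N'$ and $\tau=N$. Since $V^0(\mathbf 1_{S_i})=0$, inequality (7) shows that the run on $f=0$ visits every $S_i$. The proof of (i), applied within $S_1$, shows that it makes on average at least $N'w_1$ evaluations there. The cost is thus at least $N'w_1+N-1$, which tends to $K+\tau-1$ as $w_1\to1$. So the coefficient of $\tau$ in Theorem 2 cannot be lowered.

### 4.2 BT- vs. SIS- and SIR-based estimators

Set $B=\sum_iw_i^2p_i$ and $N_{eff}=1/\sum_iw_i^2$. The constants $K$ associated with $V^{\rm SIS}$ and $V^{\rm SIR}$ are

$$K^{\rm SIS}=\int\frac{\pi^2}B,\qquad K^{\rm SIR}=\int\frac{N'\pi^2}{\pi+(N'-1)B}.$$

**Proposition 2** *We have*

$$N_{eff}\le K^{\rm SIS}\le N,\qquad K^{\rm SIR}\le\frac{N'K^{\rm SIS}}{K^{\rm SIS}+N'-1}.$$

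*If all components coincide, then $K^{\rm SIS}=N_{eff}$. Moreover $K^{\rm SIS}=N$ if and only if $p_ip_j=0$ almost everywhere whenever $w_i\ne w_j$.*

*Proof* The Cauchy–Schwarz inequality gives $1=(\int\pi)^2\le K^{\rm SIS}\int B$, with equality if the $p_i$ coincide. It also gives $\pi^2\le B\sum_ip_i$, with equality at $x$ if and only if the components which are positive at $x$ have the same weight.

Finally $K^{\rm SIR}$ is the mean under $\pi$ of $N'u/(u+N'-1)$, where $u=\pi/B$. This is a concave function of $u$, and Jensen's inequality applies. □

By Corollary 1, with at most $M>\kappa+4$ particles, the best uniform factor by which the SIS variance can be multiplied lies between $K^{\rm SIS}/M$ and $K^{\rm SIS}/(M-\kappa-4)$. So $K^{\rm SIS}$ is an effective sample size which accounts for the overlap of the components as well as for the weights.

For SIR with $N'=N$, Proposition 2 gives $K^{\rm SIR}\le N^2/(2N-1)\le(N+1)/2$. Fewer than $(N+1)/2+\kappa+4$ particles therefore always suffice to match its variance.

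### 4.3 BT vs. the better of SIS and FA

The hybrid algorithm of [1] chooses between SIS and FA through thresholds which involve moments of $f$. The next result shows what it costs to match the better of the two without knowing these moments. Set

$$K^*=\int\max\Big(\frac{\pi^2}B,\,N'\pi\Big)=N'+\int\Big(\frac{\pi^2}B-N'\pi\Big)_+.$$

**Corollary 3** *An unbiased procedure whose variance is at most $\min(V^{\rm SIS},V^{\rm FA})$, for all bounded $f$, has cost at least $K^*$. Some particle rule of size less than $K^*+\min(\kappa,K^*)+4$ meets this bound on $L^2(\pi)$. Some particle rule of size less than $K^*+2\kappa+3$ meets the stronger bound $\min(V^{\rm SIS},V^0)$.*

*Proof* For both minima, $K=K^*$. By Proposition 1, $\tau\le\min(\kappa,K^*)$ for the first and $\tau\le2\kappa-1$ for the second. Apply Theorem 2. □

If $B\ge\pi/N'$ almost everywhere, then $K^*=N'$, and fewer than $N'+\kappa+4$ particles match all three estimators of Theorem 1. Otherwise $K^*>N'$, and no unbiased procedure of cost $N'$ can do so.

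*Remark 3* The densities are needed for these gains. Consider a rule which chooses ancestors and final weights from $w_1,\dots,w_N$ alone, and which must meet the bound whatever the components. It must meet it for disjoint supports. So it needs on average at least $N$ particles to match SIS, and at least $\sum_i\max(1,N'w_i)$ to match both SIS and FA. When the components coincide, the corresponding values of $K$ are $N_{eff}$ and $\max(N_{eff},N')$, and $\tau=1$.

## 5 Examples

We bound $\kappa$ in two of the models considered in [1]. Take Gaussian pdfs on $\mathbb R$ whose means lie in an interval $I$ and whose variances lie in $[\theta s^2,s^2]$. Each of them is at most $\theta^{-1/2}\varphi_s(\mathrm{dist}(x,I))$, where $\varphi_s$ is the $\mathcal N(0,s^2)$ pdf. Since $\varphi_s(0)\le0.4/s$,

$$\kappa\le\theta^{-1/2}\big(1+0.4\,|I|/s\big). \tag{15}$$

### 5.1 ARCH model

Let $X_n$ given $X_{n-1}$ be $\mathcal N(0,\beta_0+\beta_1X_{n-1}^2)$, and let $Y_n$ given $X_n$ be $\mathcal N(X_n,R)$. Then $p_i=\mathcal N(\rho_iy_n,\rho_iR)$ for some $\rho_i\in[\theta,1]$, where $\theta=\beta_0/(\beta_0+R)$. By (15),

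$$\kappa\le\theta^{-1/2}\Big(1+\frac{0.4\,(1-\theta)\,|y_n|}{\sqrt R}\Big).$$

This bound depends neither on $N$ nor on the particles. The parameter sets of [1] have $(\beta_0,R)=(9,1)$ or $(1,9)$, which give $\kappa\le1.06+0.05|y_n|$ and $\kappa\le3.17+0.38|y_n|$ respectively.

If $|y_n|\le10$, then $\kappa<7$. By Corollary 2, $1010$ particles then suffice to match, for all $f$, an FA step with $1000$ particles and no resampling noise. By Theorem 2 (i), at least $1000$ are necessary.

### 5.2 Gaussian model

Let $X_n$ given $X_{n-1}$ be $\mathcal N(0.9X_{n-1},Q)$, with the same observation equation. The components have common variance $QR/(Q+R)$. Their means are an affine function of $x_{n-1}^i$, with slope $0.9R/(Q+R)$. With $\Delta=\max_{i,j}|x_{n-1}^i-x_{n-1}^j|$, (15) gives

$$\kappa\le1+0.36\,\Delta\sqrt{\frac R{Q(Q+R)}}.$$

For $R=5$, this is at most $1+0.07\Delta$ when $Q=10$, and at most $1+3.6\Delta$ when $Q=0.01$. The second case is the one in which [1] finds resampling most harmful. Even there, the price of removing the resampling term is controlled by the range of the particles, whatever their number.

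## 6 Conclusion

We compared the one-step SIS, SIR and FA estimators with all unbiased procedures, for an arbitrary finite mixture of known pdfs. The mean number of points needed to match a reference variance, or the minimum of several, has its infimum between $K$ and $K+\tau$, and neither end of this interval can be substantially improved in general. This gives the price of removing resampling noise, an effective sample size for SIS which accounts for overlap, and the price of matching SIS and FA at the same time.

The results count retained particles. The BT algorithm uses more draws and far more arithmetic than an FA step, and we make no claim on the running time of the bounded size version. Both versions return a probability measure and can be iterated, but we do not claim a variance ordering over several time steps.
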